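# Smooth Imitation Learning by Regression: The Norm Determines How Errors Compound

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth policy chooses each bounded action from an exogenous context and its own previous action, and is ρ-Lipschitz in that action for a known norm and some ρ ≤ 1. Suppose that a finite class contains a smooth policy which follows an expert imperfectly over T steps. How well can a learner do with demonstrations and a one-step regression routine for the class? The usual analysis loses a factor H = min{T, 1/(1−ρ)}.

We determine the answer up to universal constants, for every finite-dimensional norm, every ρ ∈ [1/2, 1], every T ≥ 3, and every finitely supported distribution bounding that policy's errors. The best achievable mean tracking error is an Orlicz norm of this distribution, whose Young function is H times the modulus of smoothness of the norm. For errors of at most δ, the optimum has order δ when actions are scalar, even at ρ = 1. In two or more dimensions it has order δH^{1/p} for the ℓ_p norm with 1 ≤ p ≤ 2, and δH for the maximum norm.

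The upper bounds use polynomially many exact least-squares calls and no expert queries. In fixed dimension they return a stationary deterministic policy. The lower bound covers every learner that accesses the class only through polynomially many one-step regression and evaluation calls.

## 1 Introduction

A controller that imitates a person, such as an automated camera, usually feeds its recent actions back into its next decision. This keeps its motion smooth, but it also lets one mistake influence later decisions. Le, Yue and Carr [1, 2] proposed a reduction to regression for training such controllers. It rolls out the current policy, derives "virtual" corrections from a recorded demonstration, fits a regressor to them, and interpolates between the old and new policies.

Their setting is agnostic: no policy in the class reproduces the expert. The goal is then to compete with the policy whose own rollout is best. Their theorem bounds the change in loss over one round, and leaves this comparison open. The direct argument multiplies the best policy's error by the effective horizon H. For a very smooth controller, H is very large.

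This paper determines how much of that loss is necessary. The answer depends on the shape of the unit ball of the norm in which the policy is smooth. With suitable virtual feedback, the errors of the best policy cancel to first order. What remains is measured by the modulus of smoothness, and no black-box reduction can remove it.

On the real line this remainder vanishes for small errors. For a scalar action, such as a pan angle, errors therefore need not compound. If some smooth policy stays within δ of the expert, regression finds a policy with mean error at most 3δ + ε, for any horizon. In the Euclidean plane, every such reduction loses a factor of order √H.

## 2 Problem Setup

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $\mathbb B$. By John's theorem we may choose coordinates in which the Euclidean norm satisfies $|y|\le\|y\|\le\sqrt d\,|y|$.

An episode consists of contexts $x_1,\dots,x_T$ and expert actions $y^*_1,\dots,y^*_T\in\mathbb B$, drawn from an arbitrary unknown distribution. The learner's actions do not affect the contexts. The learner receives $n$ independent episodes as demonstrations.

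A policy maps a context and the last $\tau$ actions to an action in $\mathbb B$. Its rollout is
$$y_t=\pi(x_t,s_t),\qquad s_t=(y_{t-1},\dots,y_{t-\tau}),$$
with $y_t=0$ for $t\le0$. Let $\xi_\pi$ be the random variable $\|y_t-y_t^*\|$, for a fresh episode and a uniformly random $t$. The imitation loss is $L(\pi)=\mathbb E\,\xi_\pi$.

**Smoothness.** Fix known weights $c_1,\dots,c_\tau\ge0$ with $\rho=\sum_ic_i\le1$. A policy is *smooth* if
$$\|\pi(x,y_1,\dots,y_\tau)-\pi(x,y'_1,\dots,y'_\tau)\|\le\sum_ic_i\|y_i-y_i'\|.\tag{1}$$
The effective horizon is $H=\min\{T,1/(1-\rho)\}$. We compete with a smooth policy $\pi^*$ in a finite class $\Pi$. The other members of $\Pi$ need not be continuous.

**Regression.** The routine $Regress$ takes a finite list of triples $(x,s,\widehat y)$ with $\widehat y\in\mathbb R^d$. It returns a member of $\Pi$ minimizing $\sum|\pi(x,s)-\widehat y|^2$.

**The governing quantity.** The modulus of smoothness of the norm is
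$$\omega(u)=\max_{\|p\|=\|q\|=1}\frac{\|p+uq\|+\|p-uq\|}{2}-1 .$$
For $\theta>0$ put $\kappa_\theta(\xi)=\theta\,\omega(\xi/\theta)$. For a nonnegative random variable $\xi$, or its distribution, define
$$A(\xi)=\inf_{\theta>0}\big\{\theta+H\,\mathbb E\,\kappa_\theta(\xi)\big\}.\tag{2}$$
This is the Orlicz norm, in Amemiya's form, with Young function $H\omega$. It is monotone and homogeneous in $\xi$, and $\mathbb E\xi\le A(\xi)\le H\,\mathbb E\xi$.

## 3 Our Contributions

For one-step memory, we show that $A(\xi_{\pi^*})$ is the optimal guarantee of a reduction to regression, up to universal constants.

- A new feedback rule yields a stationary deterministic policy with loss at most $3A(\xi_{\pi^*})+\varepsilon$. For fixed $d$ and $\tau$ it uses polynomially many regressions (Theorem 4.1).
- For $d\ge2$, a stacked predictor achieves $12A(\xi_{\pi^*})+\varepsilon$, with a number of regressions that is also polynomial in $d$ (Theorem 4.2).
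- For $\rho\ge1/2$, a matching black-box lower bound holds separately for each norm and each finitely supported error distribution (Theorem 4.3).
- The same quantity gives the worst-case loss of a deterministic interpolation of smooth policies (Corollary 4.4).

These results relate to earlier work as follows.

- SEARN [3], DAgger [4], Data as Demonstrator [5] and the smooth reductions [1, 2] bound either the improvement per round or the loss in terms of regression error on the learner's states. We compare directly with the rollout of $\pi^*$. Section 5 gives a scalar example where the feedback of [1] loses a factor of order $\sqrt H$ and ours loses at most 3.
- Rohatgi et al. [6] show that next-token objectives amplify Hellinger misspecification linearly in the sequence length. Jiang et al. [7] study proper learning in that model. Simchowitz et al. [8] prove exponential compounding for continuous actions under unknown dynamics. Our dynamics are known, and our bounds are tight for each geometry and error distribution.
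- For projected fixed points in Hilbert space, orthogonality improves the factor $1/(1-\rho)$ to $1/\sqrt{1-\rho^2}$ [9, 10]. This is the closest antecedent of our Euclidean rate, and the proof of Theorem 4.2 uses a related cancellation. The scalar guarantee needs a different argument.

We also borrow several tools. Lemma A.2 is in the spirit of convex bounds on simulation error in system identification [11]. Lemma A.3 is a greedy form of online Frank–Wolfe [12]. Stacking predictors is an established device [13], as is hiding a bit in a parity [14]. Norm geometry plays an analogous role in online learning [15].

## 4 Approach

### 4.1 Learning Reduction Approach

We retain the loop of [1]: roll out, form feedback, regress, interpolate. The main change is in the feedback.

Fix a radius $\theta>0$. Given a rollout, let $e_t=y_t-y_t^*$. Let $\varphi_t$ be a *norming functional* of $e_t$, meaning that it has dual norm 1 and $\varphi_t(e_t)=\|e_t\|$. We identify functionals with vectors. Set $a_t=0$ for $t>T$, and compute backwards in time
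$$b_t=\mathbf 1[\|e_t\|>3\theta],\qquad \bar a_t=b_t+\sum_ic_ia_{t+i},\qquad a_t=\bar a_t\,\mathbf 1[\|e_t\|>\theta].\tag{3}$$

The feedback at time $t$ asks for a move in direction $-\varphi_t$ with weight $a_t$. A large error thus sends weight back through the excursion that produced it, until the rollout is within $\theta$ of the demonstration. Because this weight persists along the excursion, the errors of $\pi^*$ telescope.

Let $\mathcal N$ be the $\tau$-fold product of a $\gamma$-net of $\mathbb B$, with $|\mathcal N|\le(3/\gamma)^{d\tau}$. Running a policy on *rounded states* means replacing each past action in its input by the nearest net point.

**Algorithm 1: Smooth Imitation with Persistent Feedback**

**Require:** $n$ demonstrations, $Regress$, radius $\theta$, net $\mathcal N$, parameters $\beta,\eta,K$

1. Choose any $\pi_1\in\Pi$. Set targets $r(i,t,s)=\pi_1(x^i_t,s)$ for all $(i,t,s)\in[n]\times[T]\times\mathcal N$.
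2. **for** $k=1,\dots,K$ **do**
3. &emsp;Roll out $\pi_k$ on each demonstration $i$, using rounded states $s^i_t$.
4. &emsp;Compute $\varphi^i_t$, and compute $a^i_t$ by (3).
5. &emsp;For all $i,t$, subtract $\eta|\mathcal N|\,a^i_t\varphi^i_t$ from $r(i,t,s^i_t)$.
6. &emsp;Obtain $\widehat\pi_k$ from $Regress$ on all $(x^i_t,s)$, with labels $\big(r(i,t,s)-(1-\beta)\pi_k(x^i_t,s)\big)/\beta$.
7. &emsp;Set $\pi_{k+1}=(1-\beta)\pi_k+\beta\widehat\pi_k$.
8. **return** the $\pi_k$, $k\le K$, with the least empirical mean of $(\|e_t\|-3\theta)_+$.

The net is large in high dimension. There we use a *stacked predictor* with $J$ layers:
$$y^0_t=0,\qquad y^j_t=\bar\pi_j(x_t,y^{j-1}_{t-1},\dots,y^{j-1}_{t-\tau}),\qquad j=1,\dots,J.\tag{4}$$
Each $\bar\pi_j$ is a convex combination of members of $\Pi$, all layers equal 0 for $t\le0$, and the action taken is $y^J_t$. This predictor is deterministic and causal. Appendix B.2 describes its training.

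### 4.2 Theoretical Guarantees

In the two upper bounds, $\pi^*\in\Pi$ is any fixed smooth policy, $\xi=\xi_{\pi^*}$, and $\varepsilon,\zeta\in(0,1)$. All proofs are in the appendices.

**Theorem 4.1 (Stationary Policy).** *Let $S=(12H/\varepsilon)^{d\tau}$ and $\theta>0$. Algorithm 1 uses $\mathrm{poly}(d,H,S,1/\varepsilon)$ regressions and $\mathrm{poly}(d,H,S,1/\varepsilon)\log(2|\Pi|/\zeta)$ demonstrations. It returns a convex combination $\pi$ of members of $\Pi$. With probability at least $1-\zeta$, this policy, run on rounded states, satisfies*
$$\mathbb E(\xi_\pi-3\theta)_+\le3H\,\mathbb E\kappa_\theta(\xi)+\varepsilon.\tag{5}$$
*Trying $O(1/\varepsilon)$ values of $\theta$ gives, with bounds of the same form,*
$$L(\pi)\le3A(\xi)+\varepsilon.$$
*If every member of $\Pi$ is smooth, then $\pi$ is smooth and the rounding can be dropped.*

**Theorem 4.2 (Any Dimension).** *Let $d\ge2$. Using $\mathrm{poly}(d,H,1/\varepsilon)$ regressions and $\mathrm{poly}(d,H,1/\varepsilon)\log(2|\Pi|/\zeta)$ demonstrations, one can train a stacked predictor whose loss is at most $12A(\xi)+\varepsilon$ with probability at least $1-\zeta$.*

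In both theorems, the numbers of regressions and demonstrations depend on $T$ only through $H$.

The lower bound allows a stronger learner. A *black-box learner with budget $Q$* makes at most $Q$ requests of the following kinds.

- It submits any finite list of triples $(x,s,\ell)$, with arbitrary real-valued loss functions $\ell$. It receives the name of a policy minimizing $\sum\ell(\pi(x,s))$.
- It evaluates a named policy at any $(x,s)$.
- During training, it draws a demonstration or asks for the expert's action at a context.

The first two kinds remain available at test time. The learner has no other access to the instance. It may see all test contexts in advance and output any actions in $\mathbb B$.

**Theorem 4.3 (Optimality).** *Fix any norm on $\mathbb R^d$ with $d\ge1$. Let $\tau=1$, $\rho\in[1/2,1]$, $T\ge3$ and $M\ge2$. Let $\mu$ be any finitely supported distribution on $[0,1/(2H)]$. There is a distribution over instances with the following properties.*

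1. *The class $\Pi$ consists of $M^3$ named smooth policies.*
2. *For some $\pi^*\in\Pi$, the error $\xi_{\pi^*}$ is stochastically dominated by $\mu$.*
3. *Every black-box learner with budget $Q$ has expected loss at least*
$$\frac{A(\mu)}{320}-\frac{6Q}{M}.$$

The bound on the support of $\mu$ only fixes units, so that all actions stay in $\mathbb B$. Since $M$ is arbitrary, the last term is negligible for any budget polynomial in $\log|\Pi|$ and the other parameters. For $\tau=1$, the lower bound is therefore matched by Theorem 4.1 when $d=1$ and by Theorem 4.2 when $d\ge2$.

The obstruction is not statistical. Rolling out every policy on $O(\varepsilon^{-2}\log|\Pi|)$ demonstrations finds one with expected loss at most $\mathbb E\xi_{\pi^*}+\varepsilon$.

**Corollary 4.4 (Deterministic Interpolation).** *Let $\pi_1,\dots,\pi_m$ be smooth, and let $\lambda$ be a probability vector. Let $\xi$ be the error of a policy drawn from $\lambda$ once per episode. Then*
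$$L\Big(\sum_j\lambda_j\pi_j\Big)\le3A(\xi).$$
*Conversely, under the hypotheses of Theorem 4.3, there are two smooth policies with errors dominated by $\mu$ whose midpoint has loss at least $A(\mu)/320$.*

## 5 Examples

**Specific norms.** The table evaluates (2) at $\xi\equiv\delta$. Here $p'=p/(p-1)$, and all rows after the first assume $d\ge2$.

| Norm | $\omega(u)$ | $A(\delta)$ |
|---|---|---|
| Real line | $(u-1)_+$ | $\delta$ |
| Euclidean | $\sqrt{1+u^2}-1$ | $\delta\sqrt{2H-1}$ |
| $\ell_p$, $1<p\le2$ | $(1+u^p)^{1/p}-1$ | $\delta\big(H^{p'}-(H-1)^{p'}\big)^{1/p'}=\Theta(\delta H^{1/p})$ |
| $\ell_1$ or $\ell_\infty$ | $u$ | $\delta H$ |

The $\ell_p$ modulus follows from $|a+b|^p+|a-b|^p\le2(|a|^p+|b|^p)$, and is attained at two coordinate vectors. Hölder's inequality then gives the infimum in (2).

Every norm in dimension at least two satisfies
$$\omega(u)\ge\sqrt{1+u^2}-1.\tag{6}$$
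This is the dual form of Nordlander's theorem [16, Section 1.e]. The line is therefore the only normed space in which uniformly small errors never need to be amplified by more than a constant.

**Scalar actions.** On the line,
$$A(\xi)=\inf_{\theta>0}\{\theta+H\,\mathbb E(\xi-\theta)_+\}.$$
This is the conditional value at risk [17], the mean of the worst $1/H$ fraction of the errors. For example, if $\Pr(\xi>u)\le2e^{-u^2/\sigma^2}$, then taking $\theta=\sigma\sqrt{\log 2H}$ gives $A(\xi)\le\sigma(\sqrt{\log2H}+1)$.

**Earlier training rules.** Two scalar examples show why new feedback is needed. Take $\rho\ge1/2$, $T\ge3$ and $\delta\le1/(2H)$. Clip all policies to $[-1,1]$; the clipping never acts below. In both examples $\pi^*(x,y)=\rho y$ has error exactly $\delta$, so Theorem 4.1 gives loss at most $3\delta+\varepsilon$.

- *Behavior cloning.* Let $x_t=t$, $y_0^*=0$, and $y_t^*=(-1)^t\delta$ for $t\ge1$. Let the only other policy be $\rho y+y_t^*-\rho y^*_{t-1}+\delta/2$. On the expert's states its one-step error is $\delta/2$, while that of $\pi^*$ is at least $\delta$. Cloning selects it. Its rollout error is $\frac\delta2\sum_{i<t}\rho^i$, so its loss is $\Theta(\delta H)$.

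- *The feedback of [1].* Let $x_t=y_t^*$ be independent and uniform on $\{\pm\delta\}$. Consider the interpolations $\pi_\nu(x,y)=\rho y+\nu x$, for $\nu\in[0,1]$. The labels are $y_t^*+\sigma(y_t-y_t^*)$ with $0\le\sigma<1$. Since $x_t$ is independent of $y_{t-1}$, population least squares on a rollout of $\pi_\nu$ returns $\nu'=1-\sigma+\sigma\nu$. The initial cloning step returns $\nu=1$, and the iteration stays there. The error of $\pi_1$ is $\sum_{i=1}^{t-1}\rho^ix_{t-i}$, so its loss is $\Theta(\delta\sqrt H)$ by Khintchine's inequality.

**What remains open.** Our upper and lower constants do not match. The lower bound concerns black-box access and one-step memory, so particular classes may be easier. We also do not know whether a stationary policy can attain the bound with a number of regressions polynomial in $d$.

## A Virtual Feedback and Regression

### A.1 The Remainder of the Norm

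The function $\omega$ is convex, vanishes at 0, and satisfies $(u-1)_+\le\omega(u)\le u$. Hence $\kappa_\theta(\xi)$ is nonincreasing in $\theta$ and nondecreasing in $\xi$, and
$$(\xi-\theta)_+\le\kappa_\theta(\xi)\le\xi.\tag{7}$$

**Lemma A.1.** *If $\|e\|\ge\theta$ and $\varphi$ is a norming functional of $e$, then for every $h$,*
$$\|e-h\|\le\varphi(e-h)+2\kappa_\theta(\|h\|).$$

*Proof.* By the definition of $\omega$ and monotonicity in $\theta$,
$$\|e-h\|+\|e+h\|\le2\|e\|+2\kappa_{\|e\|}(\|h\|)\le2\|e\|+2\kappa_\theta(\|h\|).$$
Subtract the inequality $\|e+h\|\ge\|e\|+\varphi(h)$. □

### A.2 Large Errors Produce Useful Feedback

The next lemma holds for each episode separately. It shows that when a rollout is poor, the feedback prefers $\pi^*$ to the policy that produced the rollout.

**Lemma A.2.** *Let $z_t$ be the rollout of a smooth policy $\pi^*$, and put $\kappa_t=\kappa_\theta(\|z_t-y_t^*\|)$. Let $y_t$ be any action sequence with $y_t=0$ for $t\le0$. Let each component of $s_t$ be within $\gamma$ of the corresponding component of $(y_{t-1},\dots,y_{t-\tau})$. Then the feedback (3) satisfies*
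$$\sum_t(\|e_t\|-3\theta)_+\le\sum_ta_t\,\varphi_t\big(y_t-\pi^*(x_t,s_t)\big)+3H\sum_t\kappa_t+HT\gamma.$$

*Proof.* We first bound the weights. From (3), $\bar a_t\le1+\rho\max_{t'>t}a_{t'}$. Backward induction gives
$$b_t\le a_t\le\bar a_t\le\sum_{i<T}\rho^i\le H.\tag{8}$$
Summing (3) gives $\sum_t\bar a_t\le\sum_tb_t+\rho\sum_ta_t$. Therefore
$$\sum_t(\bar a_t-a_t)\le\sum_tb_t.\tag{9}$$

Put $h_t=z_t-y_t^*$ and $D_t=\|y_t-z_t\|=\|e_t-h_t\|$, with $D_t=0$ for $t\le0$. If $a_t>0$, then $\|e_t\|>\theta$. Lemma A.1 and (1) then give
$$\begin{aligned}
\varphi_t\big(y_t-\pi^*(x_t,s_t)\big)&=\varphi_t(e_t-h_t)-\varphi_t\big(\pi^*(x_t,s_t)-z_t\big)\\
&\ge D_t-2\kappa_t-\sum_ic_iD_{t-i}-\gamma.
\end{aligned}$$
Multiply by $a_t$ and sum. By (3),
$$\sum_ta_t\sum_ic_iD_{t-i}=\sum_tD_t(\bar a_t-b_t).$$
Consequently
$$\sum_ta_t\varphi_t\big(y_t-\pi^*(x_t,s_t)\big)\ge\sum_tb_tD_t-\sum_t(\bar a_t-a_t)D_t-2\sum_ta_t\kappa_t-HT\gamma.\tag{10}$$

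By (7), $\|h_t\|\le\theta+\kappa_t$, so $D_t\ge\|e_t\|-\theta-\kappa_t$. If $\bar a_t>a_t$, then $\|e_t\|\le\theta$, so $D_t\le2\theta+\kappa_t$. Using (9), the right side of (10) is at least
$$\sum_tb_t(\|e_t\|-3\theta)-\sum_t(b_t+\bar a_t+a_t)\kappa_t-HT\gamma.$$
The first sum equals $\sum_t(\|e_t\|-3\theta)_+$. By (8), each coefficient of $\kappa_t$ is at most $3H$. □

### A.3 Regression Followed by Interpolation

For completeness we prove the form of online Frank–Wolfe [12] that we need.

**Lemma A.3.** *Let $P$ be a finite subset of the unit ball of a Hilbert space, and let $p_1\in P$. Fix $G>0$, $\beta\in(0,1)$, $\eta=\beta^{3/2}/G$ and $K\ge\beta^{-2}$. Let $g_k$ have norm at most $G$; it may depend on $p_k$. Define*
$$F_k(p)=\tfrac12|p-p_1|^2+\eta\sum_{j\le k}\langle g_j,p\rangle.$$
*Let $p_{k+1}$ minimize $F_k$ over $(1-\beta)p_k+\beta P$. Then for every $p^*\in P$,*
$$\frac1K\sum_{k=1}^K\langle g_k,p_k-p^*\rangle\le7G\sqrt\beta.$$

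*Proof.* Let $p_k^\circ$ minimize $F_{k-1}$ over $\operatorname{conv}P$, and put $\Delta_k=F_{k-1}(p_k)-F_{k-1}(p_k^\circ)$. Strong convexity gives
$$F_{k-1}(p)\ge F_{k-1}(p_k^\circ)+\tfrac12|p-p_k^\circ|^2\qquad\text{for }p\in\operatorname{conv}P.$$
In particular, $|p_k-p_k^\circ|\le\sqrt{2\Delta_k}$. Adding $\eta\langle g_k,p\rangle$ and minimizing over $p$ gives
$$F_k(p^\circ_{k+1})\ge F_{k-1}(p_k^\circ)+\eta\langle g_k,p_k^\circ\rangle-\tfrac12\eta^2G^2.\tag{11}$$
It follows that
$$F_k(p_k)-F_k(p^\circ_{k+1})\le\Delta_k+\beta^{3/2}\sqrt{2\Delta_k}+\beta^3/2.$$

Take a random $v\in P$ with mean $p^\circ_{k+1}$. Since $|v-p_k|\le2$,
$$F_k(p_{k+1})\le\mathbb E\,F_k\big(p_k+\beta(v-p_k)\big)\le F_k(p_k)-\beta\big(F_k(p_k)-F_k(p^\circ_{k+1})\big)+2\beta^2.$$
Thus
$$\Delta_{k+1}\le(1-\beta)\Delta_k+\beta^{3/2}\sqrt{2\Delta_k}+\beta^3/2+2\beta^2.$$
Since $\Delta_1=0$, induction gives $\Delta_k\le8\beta$. Hence $|p_k-p_k^\circ|\le4\sqrt\beta$.

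Finally, sum (11) and use $F_K(p^\circ_{K+1})\le F_K(p^*)\le2+\eta\sum_k\langle g_k,p^*\rangle$. This gives
$$\frac1K\sum_k\langle g_k,p_k^\circ-p^*\rangle\le\frac2{\eta K}+\frac{\eta G^2}2\le3G\sqrt\beta.$$
Replacing $p_k^\circ$ by $p_k$ adds at most $4G\sqrt\beta$. □

Up to a constant, $F_k(p)=\frac12|p-r|^2$ with $r=p_1-\eta\sum_{j\le k}g_j$. Each update is therefore one least-squares fit over $P$, with labels $(r-(1-\beta)p_k)/\beta$, followed by an interpolation.

## B Theoretical Analysis

Write $\widehat{\mathbb E}$ for the average over all demonstrations and time steps. A functional of dual norm at most 1 has Euclidean norm at most $\sqrt d$.

### B.1 Proof of Theorem 4.1

Set $\gamma=\varepsilon/(4H)$, so that $|\mathcal N|\le S$. Represent a policy by its table $p(i,t,s)=\pi(x_t^i,s)$. Give tables the Euclidean inner product averaged over $[n]\times[T]\times\mathcal N$. Policy tables then have norm at most 1.

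In round $k$, let
$$g_k(i,t,s)=|\mathcal N|\,a^i_t\,\varphi^i_t\,\mathbf 1[s=s^i_t].$$
By (8), its norm is at most $G=H\sqrt{d|\mathcal N|}$. If $p_k$ and $p^*$ are the tables of $\pi_k$ and $\pi^*$, then
$$\langle g_k,p_k-p^*\rangle=\widehat{\mathbb E}\;a_t\varphi_t\big(y_t-\pi^*(x_t,s_t)\big).$$

Choose $\sqrt\beta=\varepsilon/(28G)$, $\eta=\beta^{3/2}/G$ and $K=\lceil\beta^{-2}\rceil$. Algorithm 1 is then exactly the iteration of Lemma A.3. Average Lemma A.2 over demonstrations and rounds. The returned iterate is no worse than the average, so
$$\widehat{\mathbb E}(\xi_\pi-3\theta)_+\le3H\,\widehat{\mathbb E}\kappa_\theta(\xi)+\varepsilon/2.\tag{12}$$

Every iterate is determined by a sequence of at most $K$ members of $\Pi$. There are thus at most $K|\Pi|^K$ possible outputs. For each of them, the episode averages of $\xi_\pi$ and $(\xi_\pi-3\theta)_+$ lie in $[0,2]$. So does the episode average of $\kappa_\theta(\xi)$. By Hoeffding's inequality and a union bound,
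$$n=O\!\left(\frac{K\log|\Pi|+H^2\log(2K/\zeta)}{\varepsilon^2}\right)$$
demonstrations make each side of (12) accurate to within $\varepsilon/4$, with probability at least $1-\zeta$. This proves (5).

For the second claim, run the algorithm with accuracy $\varepsilon'$ for each $\theta\in\{\varepsilon',2\varepsilon',\dots,\lceil2/\varepsilon'\rceil\varepsilon'\}$, dividing $\zeta$ among the runs. Keep the output with the least empirical loss. By (5), the output for radius $\theta$ satisfies
$$L(\pi)\le3\big(\theta+H\,\mathbb E\kappa_\theta(\xi)\big)+\varepsilon'.$$
Since $\kappa_\theta$ is nonincreasing in $\theta$, rounding any $\theta\le2$ up to the grid increases the expression in parentheses by at most $\varepsilon'$. For $\theta>2$ the bound holds trivially, because $L\le2$. Hence the selected policy has loss at most $3A(\xi)+O(\varepsilon')$.

Finally, (1) is preserved under convex combinations. For a smooth policy, induction shows that the rounded and unrounded rollouts differ by at most $\gamma\sum_{i<T}\rho^i\le H\gamma$. Decreasing the accuracy parameter by a constant factor absorbs these additional errors. □

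### B.2 Proof of Theorem 4.2

Fix $\theta>0$. Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi'(r)=\min\{1,(r/\theta-1)_+\}$. Put $\Psi(e)=\psi(\|e\|)$. This function is convex, and
$$\|e\|-\tfrac32\theta\le\Psi(e)\le\|e\|.$$
If $\varphi$ is a norming functional of $e$, then $g_e=\psi'(\|e\|)\varphi$ is a subgradient of $\Psi$ at $e$.

**A one-step inequality.** The derivative $\psi'$ takes values in $[0,1]$ and is $(1/\theta)$-Lipschitz. Therefore
$$\Psi(e-h)\le\Psi(e)+\psi'(\|e\|)\big(\|e-h\|-\|e\|\big)+\min\Big\{\|h\|,\frac{\|h\|^2}{2\theta}\Big\}.$$
The middle term vanishes unless $\|e\|>\theta$. By Lemma A.1, it is at most $-g_e(h)+2\kappa_\theta(\|h\|)$.

Since $d\ge2$, (6) gives $\omega(u)\ge u^2/(2+u)\ge\frac12\min\{u,u^2/2\}$. So the last term is at most $2\kappa_\theta(\|h\|)$. Combining these bounds with $\Psi(e)\le\Psi(v)+g_e(e-v)$ gives, for all $e,h,v$,
$$\Psi(e-h)\le\Psi(v)+g_e(e-h-v)+4\kappa_\theta(\|h\|).\tag{13}$$

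**Training a layer.** Let $w_t=(1-1/T)^{t-1}$, so that $1/\mathrm e\le w_t\le1$. Once the earlier layers are trained, the inputs of layer $j$ in (4) are fixed. Represent each policy by its values on these $nT$ inputs, with the averaged Euclidean inner product. Run Lemma A.3 with $G=\sqrt d$ and
$$g_k(i,t)=w_t\,g_e,\qquad e=p_k(i,t)-y^{*i}_t.$$
Let $\bar\pi_j$ be the average of the $K$ iterates.

**Progress per layer.** Let $z_t$ be the rollout of $\pi^*$, and define
$$E_j=\widehat{\mathbb E}\,w_t\Psi(y_t^j-z_t).$$
Let $p^*$ be the table of $\pi^*$ on the inputs of layer $j$. Apply (13) at each entry, with $e=p_k-y^*$, $h=z-y^*$ and $v=p^*-z$. Then $e-h-v=p_k-p^*$. Multiply by $w_t$ and average over entries and rounds. Convexity of $\Psi$ and Lemma A.3 give
$$E_j\le\widehat{\mathbb E}\,w_t\Psi(p^*-z)+7\sqrt{d\beta}+4\widehat{\mathbb E}\kappa_\theta(\xi).$$

By (1), and because $\psi$ is convex and nondecreasing with $\psi(0)=0$,
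$$\Psi(p^*(i,t)-z_t)\le\sum_lc_l\,\Psi(y^{j-1}_{t-l}-z_{t-l}).$$
Also $w_{t+l}\le(1-1/T)w_t$ for $l\ge1$, and $\rho(1-1/T)\le1-1/H$. Hence
$$E_j\le(1-1/H)E_{j-1}+7\sqrt{d\beta}+4\widehat{\mathbb E}\kappa_\theta(\xi).$$
Since $E_0\le2$,
$$E_J\le2\mathrm e^{-J/H}+7H\sqrt{d\beta}+4H\,\widehat{\mathbb E}\kappa_\theta(\xi).$$

**The final loss.** By (7), $\|y_t^J-y_t^*\|\le\Psi(y^J_t-z_t)+\frac52\theta+\kappa_\theta(\|z_t-y_t^*\|)$. Take $J=\lceil H\log(1/\varepsilon')\rceil$ and $\beta=(\varepsilon'/H)^2/d$. Since $4\mathrm e+1<12$, the empirical loss is at most
$$12\big(\theta+H\,\widehat{\mathbb E}\kappa_\theta(\xi)\big)+O(\varepsilon').$$
The predictor is determined by $JK$ members of $\Pi$, where $K=\lceil\beta^{-2}\rceil$. The union bound and the search over $\theta$ in Appendix B.1 now apply with $JK$ in place of $K$. Taking $\varepsilon'$ to be a small constant multiple of $\varepsilon$ completes the proof. □

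### B.3 Proof of Theorem 4.3

The expert's trajectory will be a public path multiplied by a hidden sign $W$. The good policy builds up this signal in blocks of three steps. Each step, taken alone, is independent of $W$.

**The public path.** Fix a unit vector $v$ with norming functional $v^*$. Draw magnitudes $\xi_1,\xi_2,\dots$ independently from $\mu$, one for each block. Start with $r_0=0$.

In block $g$, put $a=\rho r_{g-1}$. Choose unit vectors $p,q$ maximizing
$$N=\frac{n_++n_-}{2},\qquad n_\pm=\|ap\pm\xi_gq\|.$$
Let $\varphi_\pm$ be norming functionals of $ap\pm\xi_gq$. Set
$$\Delta=\frac{n_+-n_-}{2},\qquad r_g=\rho^2N.$$
All of these are fixed functions of $\xi_1,\dots,\xi_g$.

We have $|\Delta|\le\xi_g$. Also $N=a+\kappa_a(\xi_g)$ if $a>0$, and $N=\xi_g$ if $a=0$. Since $n_\pm\le a+\xi_g$, induction gives
$$n_\pm\le\frac1{2H}\sum_{i<g}\rho^{3i}\le\frac12.$$

**The three maps.** Write $[\cdot]$ for clipping to $[-1/2,1/2]$. Each step uses one bit $b\in\{\pm1\}$.

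| Phase | Map applied to $y$ | Expert action |
|---|---|---|
| 1 | $\rho[v^*(y)]\,p+b\,\xi_gq$ | $Wap$ |
| 2 | $\rho[\varphi_b(y)]\,v$ | $W\rho Nv$ |
| 3 | $\rho[v^*(y)]\,v-b\rho^2\Delta v$ | $Wr_gv$ |

Each map is $\rho$-Lipschitz and takes values in $\mathbb B$. The last block is truncated if necessary.

For either sign $\sigma$, use the bits $(\sigma W,\sigma,\sigma W)$ and start from $Wr_{g-1}v$. The clipping is inactive, and the successive actions are
$$W(ap+\sigma\xi_gq),\qquad W\rho(N+\sigma\Delta)v,\qquad Wr_gv.\tag{14}$$
Their errors are $\xi_g$, $\rho|\Delta|$ and 0. Each is at most $\xi_g$.

**The size of the signal.** Write $A=A(\mu)$ and $m_g=\mathbb E\,r_g$. By (2), conditionally on $a$,
$$\mathbb E N\ge a+(A-a)/H.$$
At $a=0$ this is the inequality $A\le H\,\mathbb E\xi_g$. Since $\rho\ge1-1/H$ and $\rho\ge1/2$,
$$m_g\ge(1-1/H)^4m_{g-1}+\frac A{4H}.$$
For $i\le H/8$ we have $(1-1/H)^{4i}\ge1/2$. Unrolling gives
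$$m_g\ge\frac A8\min\Big\{\frac gH,\frac18\Big\}.$$

Let $g_0=\lfloor T/3\rfloor$, so that $g_0\ge T/5\ge H/5$. Then $m_g\ge Ag/(64g_0)$ for $g\le g_0$. Two expert actions in each complete block have norm at least $r_g$. Therefore
$$\mathbb E\,\frac1T\sum_t\|y_t^*\|\ge\frac2T\sum_{g\le g_0}m_g\ge\frac{Ag_0}{64T}\ge\frac A{320}.\tag{15}$$

**The random instance.** Draw independent uniform signs $W_i$ and $\sigma_{i,g}$, for $i\in[M]$ and all blocks $g$. An episode draws a uniform index $i\in[M]$ and fresh magnitudes, and uses $W=W_i$. Its context at a time $t$ in block $g$ is $(i,t,\xi_1,\dots,\xi_g)$.

For each phase $m\in\{1,2,3\}$ and each key $k\in[M]$ there is a table of signs $B_{m,k}(i,g)$. The policy named $(k_1,k_2,k_3)$ uses the bit $B_{m,k_m}(i,g)$ in phase $m$.

Draw three *planted keys* $k_1^*,k_2^*,k_3^*$ independently and uniformly, and set
$$B_{1,k_1^*}(i,g)=B_{3,k_3^*}(i,g)=\sigma_{i,g}W_i,\qquad B_{2,k_2^*}(i,g)=\sigma_{i,g}.$$
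All other entries are independent uniform signs. By (14), the policy $(k_1^*,k_2^*,k_3^*)$ has errors dominated by $\mu$. This proves the first two claims.

Every regression objective splits into three sums, each depending on the key of one phase. In each phase, the routine returns the smallest minimizing key.

**The planted keys stay hidden.** Say that a call *touches* a key if it names that key for evaluation or receives it from regression. We compare the real run, including its test episode, with four runs that use the same randomness.

- In the *reference run*, all three planted keys are deleted. Regression ignores them, and evaluations that name one return 0.
- In *run $m$*, for $m\in\{1,2,3\}$, only the planted keys of the other two phases are deleted.

The budget $Q$ is enforced in every run.

Taken alone, the planted table of phase $m$ is uniform and independent of all the $W_i$. It therefore has the same distribution as the other tables of that phase. It follows that the whole of run $m$ is independent of $k_m^*$. If run $m$ makes $Q'$ regression and evaluation calls, it touches at most $Q'$ keys of phase $m$. So it touches $k_m^*$ with probability at most $Q/M$.

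All five runs agree until the real run first touches a planted key. If that key belongs to phase $m$, then run $m$ touches it at the same call. This is because the phase-$m$ part of a regression answer depends only on the request and the phase-$m$ tables.

To account for expert requests within the same budget, also stop the comparison when training first reveals $W_i$ for the test index $i$. We may draw this index before training. In each run the training phase is independent of $i$. For any fixed position in the sequence of requests, we now bound the probability that the comparison stops there.

In run $m$, let $\alpha_m$ be the probability that the request at this position is a regression or evaluation call. Such a call touches $k^*_m$ with total probability at most $\alpha_m/M$. An expert request there reveals $W_i$ with total probability at most $(1-\alpha_m)/M$. Summing over $m$, the comparison stops at this position with probability at most $3/M$. Thus it stops at some position with probability at most $3Q/M$.

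**The loss.** Modify the reference run once more, so that training requests for index $i$ are answered with a fresh independent sign in place of $W_i$. This modified run agrees with the real run unless the comparison stops.

Its output is independent of $W_i$. For any $y$ and $u$,
$$\tfrac12\|y-u\|+\tfrac12\|y+u\|\ge\|u\|.$$
By (15), its expected loss is therefore at least $A/320$. Losses lie in $[0,2]$, so the real run has expected loss at least $A/320-6Q/M$. □

### B.4 Proof of Corollary 4.4

Let $y_t$ be the rollout of $\sum_j\lambda_j\pi_j$. Apply Lemma A.2 with $\gamma=0$ and $\pi^*=\pi_j$, and average with weights $\lambda_j$. The feedback does not depend on $j$, and
$$\sum_j\lambda_j\big(y_t-\pi_j(x_t,s_t)\big)=0.$$
The feedback term therefore vanishes. For every $\theta>0$ we obtain
$$L\Big(\sum_j\lambda_j\pi_j\Big)\le3\theta+3H\,\mathbb E\kappa_\theta(\xi).$$
Taking the infimum proves the upper bound.

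For the converse, use the maps of Appendix B.3 with $W=1$. Let one policy always use the bit $+1$ and the other always use $-1$. By (14), both have errors dominated by $\mu$. Their midpoint maps 0 to 0 in every phase, so its rollout is identically zero. By (15), its loss is at least $A(\mu)/320$. □
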